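# On the Size of Unbiased Scenario Trees Tailored to a Stochastic Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random scenario tree is unbiased if its scenarios reproduce, on average, the law of the random parameters. These are exactly the trees whose expected optimal value bounds the true one for every problem. With independent sampling, the number of branches per node generally grows without limit as the error tolerance decreases. We determine how small an unbiased tree can be when it is tailored to the recourse functions. First, for smooth, strongly concave problems with additive Gaussian noise and condition number $K$, we construct unbiased trees with $\lceil K+1\rceil$ branches per node that return the exact optimal decisions and have zero expected optimal-value error, whatever the dimension and the horizon $T$. Second, for concave problems with an interior optimal policy, under regularity and ergodicity conditions, we show that the smallest unbiased trees with expected error $o(T)$ have $\exp(hT+o(T))$ scenarios, where $h$ is an entropy of the recourse gradients. It follows that the base $K+1$ is optimal for integer $K$. For $K=2$, problem-independent unbiased trees need $(c/\varepsilon)^T$ scenarios for an error $\varepsilon$ per stage and coordinate in dimension at least $1/\varepsilon$, whereas $3^T$ tailored scenarios give zero expected error. The constructions use derivatives of the recourse functions. For a variant with at least $4K^2$ branches, we also bound the loss from tailoring to the wrong problem.

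**Keywords.** Multistage stochastic programming, problem-driven scenario trees, antithetic sampling, entropy.

## 1 Introduction

Multistage stochastic programming problems are commonly solved on a scenario tree, and the size of that tree decides whether the computation is feasible. The general guarantees are discouraging. With $T$ random stages and tolerance $\varepsilon$, the estimate of Shapiro [17] for conditional Monte Carlo sampling is of order $\varepsilon^{-2T}$, up to logarithms. The estimate of Pflug and Pichler [14] for optimal quantization is of order $\varepsilon^{-dT}$ when $d$ random parameters are revealed at each stage.

Keutchayan et al. [9] attribute this growth to two habits: trees are generated with little regard to the problem, and their branching is regular. They bound the optimal-value error by a weighted sum, over the nodes, of integration errors of the recourse functions, and they propose to fit the points, weights and structure of the tree to those functions. Their proposal raises a quantitative question. *How many scenarios does the best tailored tree need?*

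Several works show that tailoring or dependent sampling can help. We mention Henrion and Römisch [8] and Bruneel et al. [3] on problem-based scenario generation, and Koivu [10] on antithetic and randomized quasi-Monte Carlo sampling. Forcier et al. [5] obtain exact finite trees for linear problems with random costs. Freimer et al. [6] show that stratification can remove the bias of the newsvendor problem. In general, a Carathéodory argument preserves the optimality conditions of a concave problem with $s+1$ branches per node, where $s$ is the dimension of the decisions. To our knowledge, neither a bound on the branching that is free of both dimension and tolerance, for a general nonlinear class, nor the optimal growth rate for a given problem was known.

The question needs a safeguard. Someone who knows the solution can often invent a single scenario that returns it, but such a tree certifies nothing. We therefore consider *unbiased* random trees. They are the trees that give the statistical bound of Mak et al. [11] and Shapiro [16] for every problem, so the bound remains valid even if the tailoring is wrong. No other restriction is placed on points, weights or structure.

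We prove two main results.

Theorem 3.4 concerns Gaussian noise. For smooth, strongly concave problems with additive noise and condition number $K$, siblings can be coupled so that $\lceil K+1\rceil$ branches per node give exact decisions and zero expected error. Each scenario is still an exact sample path. With at least $4K^2$ branches, the same tree also satisfies the Monte Carlo bias bound, within a factor two, for other strongly concave problems. If the problem is strongly concave and its recourse gradients are merely Lipschitz in the Gaussian noise, then $b$ branches give a bias of order $b^{-2}$, instead of $b^{-1}$, in every dimension.

Theorem 4.3 allows general noise. For concave problems with an interior optimal policy, under regularity and ergodicity conditions, it identifies the exact exponential growth rate of the smallest unbiased tree with vanishing error per stage. This yields the exact worst-case rate of the Gaussian class, which is $\log(K+1)$ for integer $K$. It also shows that irregular structures can be exponentially smaller than regular ones. For an inventory problem with a 95% service level, the two sizes are about $1.22^T$ and $2^T$.

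Finally, Theorem 4.6 shows that tailoring is indispensable. In high dimension, no problem-independent unbiased tree improves on Monte Carlo by more than a constant factor per stage on the class with $K=2$.

The coupling behind the first result is a statement of *complete mixability*: copies of a random vector are coupled so that their sum is constant. Wang [19] surveys this subject, including the polygon condition for scalar normal laws and the necessary norm conditions on which our sharpness argument is modeled, and notes how little is known in the multivariate case. We pass from linear to nonlinear maps by the Itô argument of Maurey and Pisier, in the form used by Song [18] for sums of Gaussian vectors. Lemma 3.1 is a block version of the vector-coloring bounds of Nikolov [13] and Chewi et al. [4]. The combination of balance and robustness parallels Harshaw et al. [7]. Measuring a finitely supported process by its stagewise entropy goes back, in repeated games, to Neyman and Okada [12].

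Section 2 sets up the problems and the random trees. Section 3 constructs exact trees, Section 4 determines the smallest size, and Section 5 discusses the scope of the results.

## 2 Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the semidefinite order.

### 2.1 Stochastic programming problem formulation

The random parameters form a process $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ in $\mathbb R^d$. We write $\xi_{..t}$ for a history up to stage $t$, and $\mathbb E_t$ for expectation given $\boldsymbol\xi_{..t}$. A decision $y_t\in\mathbb R^s$ is made at each stage $t=0,\dots,T$, as a Borel function of $\xi_{..t}$. The total revenue $q(y;\xi)\in[-\infty,\infty)$ is Borel and equals $-\infty$ at infeasible decisions.

We fix an optimal policy $y^*$ with integrable revenue. The optimal value is $Q^*=\mathbb E\,q(y^*;\boldsymbol\xi)$. Concavity enters only through the following condition.

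**Condition 1.** There are $\alpha\ge0$ and integrable Borel functions $g_{t+1}(\xi_{..t+1})\in\mathbb R^s$ with $\mathbb E_tg_{t+1}=0$ such that, for almost every $\xi$ and every $\delta=(\delta_0,\dots,\delta_T)$,
$$q(y^*+\delta;\xi)\le q(y^*;\xi)+\sum_{t=0}^{T-1}\Big(\langle g_{t+1},\delta_t\rangle-\frac\alpha2|\delta_t|^2\Big).\tag{1}$$

The $g_{t+1}$ are nonanticipativity multipliers in the sense of Rockafellar and Wets [15]. The next lemma, which is standard, explains why we call them *recourse gradients*.

**Lemma 2.1.** *Let $q=\rho_0(y_0)+\sum_{t=1}^T\rho_t(y_{t-1},y_t;\xi_{..t})$, where $\rho_0$ and the functions $\rho_t+\frac\alpha2|y_{t-1}|^2$ are concave in the decisions. Define the recourse functions by*
$$U_T=0,\qquad V_t(u)=\sup_y\{\rho_t(u,y)+U_t(y)\},\qquad U_{t-1}=\mathbb E_{t-1}V_t,$$
*and suppose that $y^*$ solves these dynamic programming problems, including the one at stage $0$. Suppose that $V_{t+1}$ and $U_t$ are finite and differentiable at $y_t^*$, with integrable gradients and $\nabla U_t(y_t^*)=\mathbb E_t\nabla V_{t+1}(y_t^*)$. Then Condition 1 holds with $g_{t+1}=\nabla V_{t+1}(y_t^*)-\nabla U_t(y_t^*)$.*

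*Proof.* The function $\rho_t(u,y)+U_t(y)-V_t(u)$ is maximal at $(y^*_{t-1},y^*_t)$. It is the sum of the concave function $\rho_t+\frac\alpha2|u-y_{t-1}^*|^2$ and a function differentiable at that point. Minus the gradient of the latter is therefore a supergradient of the former. Hence the perturbation $\delta$ increases $\rho_t$ by at most
$$\langle\nabla V_t(y^*_{t-1}),\delta_{t-1}\rangle-\langle\nabla U_t(y_t^*),\delta_t\rangle-\frac\alpha2|\delta_{t-1}|^2.$$
For $t=0$ only the middle term is present. Summing over $t$ gives (1). □

### 2.2 A class of problems with Gaussian noise

Let $0<\mu\le L$ and $K=L/\mu$. The class $\mathcal C(\mu,L)$ contains the following problems, for all $s$ and $T$. The $\boldsymbol\xi_t$ are independent standard Gaussian vectors in $\mathbb R^s$. Each $y_t$ lies in a nonempty compact convex set $Y_t$, and
$$q(y;\xi)=r_0(y_0)+\sum_{t=1}^Tr_t(y_{t-1}+\xi_t,\,y_t).\tag{2}$$
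The $r_t$ are continuous, $r_0$ is concave, and for $t\ge1$:

- $r_t(x,y)+\frac\mu2|x|^2$ is jointly concave on $\mathbb R^s\times Y_t$;
- $r_t(x,y)+\frac L2|x|^2$ is convex in $x$.

An example is $r_t(x,y)=-c_1(x)-c_2(y-x)$, with a smooth, strongly convex state cost $c_1$ and a smooth convex control cost $c_2$. The constraints $y_t\in Y_t$ may be binding.

Here $V_t(u)=v_t(u+\xi_t)$, where $v_t(x)=\max_{y\in Y_t}\{r_t(x,y)+U_t(y)\}$. By backward induction, $U_t$ is finite and concave. The function $v_t+\frac\mu2|x|^2$ is concave, as a partial maximum of a concave function, and $v_t+\frac L2|x|^2$ is convex, as a supremum of convex functions. Thus $\nabla v_t$ is Lipschitz and
$$\mu I\preceq-\nabla^2v_t\preceq LI\quad\text{almost everywhere}.\tag{3}$$
Lemma 2.1 gives Condition 1 with $\alpha=\mu$.

### 2.3 Random scenario-tree formulation

We use the tree notation of [9]. The node set is $\mathcal N$, the nodes of stage $t$ form $\mathcal N_t$, and $C(n)$ is the set of children of $n$. Each node $n$ other than the root carries a point $\zeta^n$ and a weight $w^n>0$, and the weights of siblings sum to one. The points on the path to $n$ form $\zeta^{..n}$, and the product of the weights on that path is $W^n$. The leaves $\mathcal N_T$ are the scenarios. The approximate problem assigns one decision to each node, and its optimal value is
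$$\widehat Q=\sup_{(y^n)}\sum_{n\in\mathcal N_T}W^nq(y^{..n};\zeta^{..n}).$$

**Definition 2.2** (Unbiased tree). *A random tree is* unbiased *if*
$$\mathbb E\sum_{n\in\mathcal N_T}W^nf(\zeta^{..n})=\mathbb Ef(\boldsymbol\xi)$$
*for every bounded Borel function $f$. Its* bias *for a problem is the expected optimal-value error $\beta=\mathbb E\widehat Q-Q^*$. It has* size *at most $N$ if it almost surely has at most $N$ scenarios.*

Since $y^*$ can be used on the tree, unbiasedness gives $\beta\ge0$. Conversely, a random tree with $\beta\ge0$ for all problems is unbiased, as $q=\pm f(\xi)$ shows.

Normalizing the weights loses nothing. If the leaf weights have a random total $Z>0$ with mean one, divide them by $Z$ and multiply the law of the tree by the density $Z$. Unbiasedness, bias and size are unchanged.

**Definition 2.3** (Node gradient error). *For $n\in\mathcal N_t$ with $t<T$, put*
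$$e^n=\sum_{m\in C(n)}w^mg_{t+1}(\zeta^{..m}).$$

Below, $\sum_n$ runs over the nodes that are not leaves.

**Lemma 2.4.** *Under Condition 1, an unbiased tree has the following properties.*

*(a) If all $e^n$ vanish almost surely, then $y^*$ almost surely solves the approximate problem, and $\beta=0$. If also $\alpha>0$, the optimal decisions at stages $t<T$ are unique.*

*(b) If $\alpha>0$, then $\beta\le\frac1{2\alpha}\mathbb E\sum_nW^n|e^n|^2$.*

*(c) If all feasible decisions satisfy $|y_t-y_t^*|\le D$, then $\beta\le D\,\mathbb E\sum_nW^n|e^n|$.*

*Proof.* Perturb $y^*$ by $\delta^n$ at node $n$, and average (1) over the leaves. The leaves below a child $m$ of $n$ have total weight $W^nw^m$, so the gain over $y^*$ is at most
$$\sum_nW^n\Big(\langle e^n,\delta^n\rangle-\frac\alpha2|\delta^n|^2\Big).$$
The value of $y^*$ on the tree has expectation $Q^*$. All three claims follow by maximizing each term. □

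A *rule* $R$ is a finite list of points $z_i$ with probability weights $w_i$. We also regard it as the measure $\sum_iw_i\delta_{z_i}$. Its entropy is $H(R)=-\sum_iw_i\log w_i$. A random rule is *unbiased for* a law $\pi$ if $\mathbb ER=\pi$.

We obtain an unbiased tree by generating the children of each node, with fresh randomness, from a rule that is unbiased for the conditional law of the next parameter. In our constructions, the admissible pairs (history, law of the rule) form a Borel set. The rules can therefore be chosen measurably outside a null set of histories, by the Jankov–von Neumann theorem [1, Section 7.7].

The next lemma applies to all unbiased trees, however they are generated.

**Lemma 2.5.** *Draw an unbiased tree of size at most $N$, and then a leaf with probabilities $W^n$. Let $n_0,\dots,n_T$ be its path, $\boldsymbol\xi$ its scenario, and $R_t$ the rule formed by the children of $n_t$. Then $\boldsymbol\xi$ has the true law. Given $\boldsymbol\xi_{..t}$, the rule $R_t$ is unbiased for the conditional law of $\boldsymbol\xi_{t+1}$. Moreover,*
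$$\sum_{t=0}^{T-1}\mathbb EH(R_t)\le\log N.\tag{4}$$

*Proof.* The first claim is Definition 2.2. The second holds because $\boldsymbol\xi_{t+1}$ has law $R_t$ given the tree and $n_t$. For a fixed tree, the chain rule shows that $\sum_t\mathbb EH(R_t)$ is the entropy of the random leaf, which is at most $\log N$. □

We also use a classical decomposition.

**Lemma 2.6.** *Let $X$ take values in a standard Borel space, and let $g(X)\in\mathbb R^s$ be integrable. There is an unbiased rule for the law of $X$ that has at most $s+1$ points and satisfies $\sum_iw_ig(X_i)=\mathbb Eg(X)$ almost surely.*

*Proof.* By Winkler [20], every law on $\mathbb R^s$ with a finite mean is a mixture of laws with the same mean and at most $s+1$ atoms. Apply this to the law of $g(X)$. For each atom $z_i$, draw $X_i$ from the conditional law of $X$ given $g(X)=z_i$. □

Under Condition 1, therefore, $s+1$ branches per node always suffice for zero bias. We now remove the dependence on $s$.

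## 3 Exact scenario trees with dimension-free branching

This section leads to Theorem 3.4. We first couple Gaussian vectors so that given linear images of them cancel. We then apply that coupling to the increments of Brownian motions, so that nonlinear images cancel.

**Condition 2.** The $\boldsymbol\xi_t$ are independent standard Gaussian vectors in $\mathbb R^d$. There are constants $0\le\mu\le L$, with $L>0$, such that for every $t$ and almost every history the map $\xi_{t+1}\mapsto g_{t+1}$ is Lipschitz, and its Jacobian lies almost everywhere in a closed convex set of matrices $J$ satisfying
$$\mu^2I\preceq JJ^\top\preceq L^2I.\tag{5}$$

The $\boldsymbol\xi_t$ act as innovations, and the revenue may depend on their whole history. For $\mu=0$, the requirement on $g_{t+1}$ is only that it be $L$-Lipschitz in $\xi_{t+1}$. By (3), the class $\mathcal C(\mu,L)$ satisfies Condition 2.

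For positive weights $w=(w_1,\dots,w_b)$ with sum one, put
$$\tau=\tau(w)=\max\big\{0,\ (L+\mu)\max_iw_i-\mu\big\}.$$

**Lemma 3.1.** *Let $\Pi_1,\dots,\Pi_b$ be orthogonal projections on $\mathbb R^s$, and let $a_i\in[0,1]$. There are centered, jointly Gaussian vectors $Z_i$ with $\operatorname{Cov}Z_i=\Pi_i$ and $\operatorname{Cov}\sum_ia_iZ_i\preceq I$.*

*Proof.* We add the vectors one at a time. Suppose that the current sum $S$ has covariance $\Sigma\preceq I$, and let $(a,\Pi)$ be the next pair. Put $Z=-a\Pi S+Z'$, where $Z'$ is an independent centered Gaussian vector with covariance $\Pi-a^2\Pi\Sigma\Pi\succeq0$. Then $\operatorname{Cov}Z=\Pi$ and
$$\operatorname{Cov}(S+aZ)=\Sigma-a^2(\Pi\Sigma+\Sigma\Pi)+a^2\Pi.$$
With $\Theta=I-\Sigma$, which lies between $0$ and $I$, this gives
$$I-\operatorname{Cov}(S+aZ)=(I-a^2\Pi)\Theta(I-a^2\Pi)+a^2\Pi-a^4\Pi\Theta\Pi\succeq0.\qquad\square$$

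A *coupling matrix* is a positive semidefinite $bd\times bd$ matrix whose $d\times d$ diagonal blocks are identities. It is the covariance of $b$ jointly Gaussian standard vectors.

**Lemma 3.2.** *Let $J_1,\dots,J_b$ be $s\times d$ matrices satisfying (5), and let $J_w=[w_1J_1\ \cdots\ w_bJ_b]$.*

*(a) There is a coupling matrix $\Gamma$ with $J_w\Gamma J_w^\top\preceq\tau^2I$.*

*(b) If $\mu>0$, the weights are equal and $b\ge4K^2$, there is a coupling matrix with $J_w\Gamma J_w^\top=0$ and $\Gamma\preceq(1+4K^2/b)I$.*

*Proof.* (a) Put $C_i=J_iJ_i^\top$. It suffices to find centered, jointly Gaussian vectors $X_i$ with
$$\operatorname{Cov}X_i=C_i,\qquad\operatorname{Cov}\sum_iw_iX_i\preceq\tau^2I.\tag{6}$$
Indeed, let $J_i^\dagger$ be the pseudoinverse and let the $G_i'$ be independent standard Gaussian vectors. Then $G_i=J_i^\dagger X_i+(I-J_i^\dagger J_i)G_i'$ is standard Gaussian, and $J_iG_i=X_i$.

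Consider all tuples
$$\Big(\operatorname{Cov}X_1,\dots,\operatorname{Cov}X_b,\ \operatorname{Cov}\sum_iw_iX_i+C_0\Big),\qquad C_0\succeq0,$$
obtained from centered, jointly Gaussian vectors. They form a convex cone. The cone is closed, because a bound on the diagonal blocks of a covariance matrix bounds the whole matrix.

If (6) is impossible, we can separate $(C_1,\dots,C_b,\tau^2I)$ from this cone. We obtain symmetric matrices $A_i$ and $B\succeq0$ such that, for all centered, jointly Gaussian $X_i$,
$$\sum_i\mathbb E\langle X_i,A_iX_i\rangle+\mathbb E\Big|B^{1/2}\sum_iw_iX_i\Big|^2\ \ge\ 0\ >\ \sum_i\operatorname{tr}(A_iC_i)+\tau^2\operatorname{tr}B.\tag{7}$$

Write $A_i=A_i^+-A_i^-$ for the decomposition into positive and negative parts, and let $\Pi_i$ project onto the range of $A_i^-$. Put $m=\max\{\max_iw_i,\ \mu/(L+\mu)\}$, so that $\tau=(L+\mu)m-\mu$. Apply Lemma 3.1 with $a_i=w_i/m$, and define
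$$S=\sum_ia_iZ_i,\qquad X_i=(L+\mu)Z_i-\mu S.$$
Then $\sum_iw_iX_i=\tau S$. Since $\operatorname{Cov}S\preceq I$, the second term on the left of (7) is at most $\tau^2\operatorname{tr}B$.

Since $A_i^+Z_i=0$, we have
$$\mathbb E\langle X_i,A_i^+X_i\rangle\le\mu^2\operatorname{tr}A_i^+\le\operatorname{tr}(A_i^+C_i).$$
The triangle inequality in $L^2$ gives
$$\big(\mathbb E\langle X_i,A_i^-X_i\rangle\big)^{1/2}\ge(L+\mu)(\operatorname{tr}A_i^-)^{1/2}-\mu(\operatorname{tr}A_i^-)^{1/2}.$$
Hence $\mathbb E\langle X_i,A_i^-X_i\rangle\ge L^2\operatorname{tr}A_i^-\ge\operatorname{tr}(A_i^-C_i)$. The left side of (7) is thus at most its right side, a contradiction.

(b) Let $F$ be the orthogonal projection onto the row space of $J_w$, and put $\lambda=K^2/b\le1/4$. The diagonal blocks of $F$ satisfy
$$F_{ii}=J_i^\top\Big(\sum_jJ_jJ_j^\top\Big)^{-1}J_i\preceq\lambda I.$$
For a symmetric block-diagonal matrix $\Lambda$, let $\Phi(\Lambda)$ be the block-diagonal part of $(I-F)\Lambda(I-F)$. The diagonal blocks of $F\Lambda$, $\Lambda F$ and $F\Lambda F$ each have operator norm at most $\lambda\|\Lambda\|$. Hence $\|\Phi(\Lambda)-\Lambda\|\le3\lambda\|\Lambda\|$, so $\Phi$ is invertible and $\|\Phi^{-1}\|\le4$.

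Take $\Lambda=\Phi^{-1}(I)$. Since $\|I-\Phi(I)\|\le\lambda$, we have $\|\Lambda-I\|\le4\lambda\le1$. The matrix $\Gamma=(I-F)\Lambda(I-F)$ has all the required properties. □

In each part, the admissible matrices $\Gamma$ form a compact set whose graph, as a function of $(J_1,\dots,J_b)$, is closed. We fix a Borel selection.

**Proposition 3.3.** *Let $g:\mathbb R^d\to\mathbb R^s$ be Lipschitz, with $\mathbb Eg(G)=0$ for a standard Gaussian vector $G$. Suppose that its Jacobian lies almost everywhere in a closed convex set of matrices satisfying (5). Then there are random vectors $X_1,\dots,X_b$, each standard Gaussian, such that*
$$\mathbb E\Big|\sum_iw_ig(X_i)\Big|^2\le s\tau^2.\tag{8}$$
*Under the assumptions of Lemma 3.2(b), they can be chosen so that the sum vanishes and, for every square-integrable $f$,*
$$\operatorname{Var}\Big(\frac1b\sum_if(X_i)\Big)\le\Big(1+\frac{4K^2}b\Big)\frac{\operatorname{Var}f(G)}b.\tag{9}$$

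*Proof.* For $u\in[0,1)$, put $J(u,x)=\mathbb E\,Dg(x+\sqrt{1-u}\,G)$. By convexity, this matrix satisfies (5). For a standard Brownian motion $B$, Itô's formula applied to the heat extension of $g$ gives
$$g(B_1)=\int_0^1J(u,B_u)\,dB_u.\tag{10}$$
The process $J(u,B_u)$ is a martingale. Hence $a(u)=\mathbb E\|J(u,B_u)\|_{\mathrm F}^2$ is nondecreasing, and it is at most $sL^2$.

Fix an integer $k$, and write $\underline u=\lfloor ku\rfloor/k$. We construct processes $B^1,\dots,B^b$ from zero, one interval of length $1/k$ at a time. On the interval starting at $\underline u$, their joint increments are Brownian with covariance matrix $\Gamma$, where $\Gamma$ is supplied by Lemma 3.2 for the matrices $J_i=J(\underline u,B^i_{\underline u})$. The diagonal blocks of $\Gamma$ are identities. By Lévy's characterization, each $B^i$ is a standard Brownian motion in the joint filtration.

The Itô isometry gives
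$$\mathbb E\Big|\sum_iw_i\int_0^1J(\underline u,B^i_{\underline u})\,dB^i_u\Big|^2\le s\tau^2.$$
By (10) and the martingale property, the $i$-th integral differs from $g(B_1^i)$, in mean square, by
$$\int_0^1\big(a(u)-a(\underline u)\big)\,du\le\frac{sL^2}k.$$
Consequently,
$$\mathbb E\Big|\sum_iw_ig(B_1^i)\Big|^2\le s\big(\tau+L/\sqrt k\big)^2.\tag{11}$$

The laws of $(B_1^1,\dots,B_1^b)$ have fixed marginals, so a subsequence converges weakly as $k\to\infty$. The limit has standard Gaussian marginals and satisfies (8) by lower semicontinuity.

For the second claim, use Lemma 3.2(b) in the construction, and note that $\tau=0$ in this case. If $f$ is bounded and Lipschitz, represent each $f(B_1^i)-\mathbb Ef(G)$ as in (10). The Itô isometry and $\Gamma\preceq(1+4K^2/b)I$ give (9) for every $k$, and hence in the limit. Since the marginals are fixed, (9) extends to all square-integrable $f$ by density. □

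**Theorem 3.4.** *Assume Conditions 1 and 2. For any weights $w_1,\dots,w_b$, there is an unbiased tree in which every non-leaf node has $b$ children with these weights, and for which the following statements hold.*

*(a) If $\alpha>0$, then $\beta\le sT\tau(w)^2/(2\alpha)$. With equal weights, $\beta\le sTL^2/(2\alpha b^2)$.*

*(b) If $\mu>0$ and $\max_iw_i\le1/(K+1)$, then $y^*$ almost surely solves the approximate problem, and $\beta=0$. In particular, $\lceil K+1\rceil$ equal weights suffice for every problem in $\mathcal C(\mu,L)$. There is also an unbiased tree of size at most $2b^T$ that is solved by $y^*$ and satisfies $\widehat Q=Q^*$ almost surely.*

*(c) If $\mu>0$, the weights are equal and $b\ge4K^2$, the $b$-ary tree in (b) can be chosen with the following further property. For every other problem with the same noise that satisfies Condition 1 with gradients $\tilde g_{t+1}$ and $\tilde\alpha>0$, its bias is at most*
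$$\frac{1+4K^2/b}{2\tilde\alpha b}\sum_{t=0}^{T-1}\mathbb E\big|\tilde g_{t+1}-A_tg_{t+1}\big|^2,\tag{12}$$
*for any Borel matrix functions $A_t(\xi_{..t})$.*

*Proof.* At each node $n\in\mathcal N_t$, generate the children by Proposition 3.3 applied to $g_{t+1}(\zeta^{..n},\cdot)$. The tree is unbiased, and $\mathbb E|e^n|^2\le s\tau^2$. Lemma 2.4(b) gives (a), since $\tau\le L/b$ for equal weights.

In (b) we have $\tau=0$, so Lemma 2.4(a) applies. For the last claim of (b), apply Lemma 2.6 to the random tree itself and to the real random variable $\widehat Q$, whose mean is $Q^*$. We obtain at most two trees, with random weights, whose weighted optimal values sum to $Q^*$ and whose mixture has the law of the original tree. Join them at the root with these weights. The result is unbiased and all its gradient errors vanish. Its optimal value is therefore the value of $y^*$ on it, which is $Q^*$.

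For (c), use the second part of Proposition 3.3. Since $e^n=0$, the gradient error of the other problem at $n$ is the average of $\tilde g_{t+1}-A_tg_{t+1}$ over the children of $n$. This function has conditional mean zero. Apply (9) to each of its coordinates, and then Lemma 2.4(b). □

With $A_t=0$, the bound (12) is at most twice what Lemma 2.4(b) gives for independent sampling. With $A_t=I$, it shows that tailoring to a surrogate problem leaves a bias quadratic in the error of the surrogate gradients.

**Remark 3.5.** (i) The passage to the limit is not needed for unbiasedness. With a finite mesh, (11) gives part (a) with $\tau+L/\sqrt k$ in place of $\tau$.

(ii) The noise added to the state in (2) may be $G+\Psi(G')$, where $G$ and $G'$ are independent standard Gaussian vectors and $\Psi$ is $\ell$-Lipschitz. The Jacobian is then $[\nabla^2v\ \ \nabla^2v\,D\Psi]$, and Condition 2 holds with constants $\mu$ and $L\sqrt{1+\ell^2}$.

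(iii) Consider a discounted problem satisfying Condition 1, with $\mathbb E|g_{t+1}|\le M\gamma^t$ for some $\gamma<1$, and with feasible decisions within distance $D$ of $y^*$. Use exact rules with $b$ points before stage $t_0$, and a single sampled child afterwards. Lemma 2.4(c) gives $\beta\le DM\gamma^{t_0}/(1-\gamma)$. Thus $O(\varepsilon^{-\log b/\log(1/\gamma)})$ scenarios give bias $\varepsilon$, for every horizon. One may take $b=s+1$, or $b=\lceil K+1\rceil$ if the $\gamma^{-t}g_{t+1}$ satisfy Condition 2 with $\mu>0$.

## 4 The size of the smallest unbiased scenario tree

We now optimize over all points, weights and structures. Consider a sequence of problems indexed by $T$, with $s$ fixed. Its *growth rate* is the infimum of $\limsup_T\frac1T\log N_T$ over all sequences of unbiased trees with sizes at most $N_T$ and bias $o(T)$. Theorem 4.3 computes this rate from the following quantity.

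**Definition 4.1** (Balancing entropy). *A rule on $\mathbb R^s$ is* balanced *if $\sum_iw_iz_i=0$. The* balancing entropy *of a centered law $\pi$ is*
$$\kappa(\pi)=\inf\{\mathbb EH(R):R\text{ is unbiased for }\pi\text{ and almost surely balanced}\}.$$
*For a problem satisfying Condition 1, let $\pi_t$ be the conditional law of $g_{t+1}$ given $\boldsymbol\xi_{..t}$, and put $S_T=\sum_{t=0}^{T-1}\kappa(\pi_t)$.*

Lemma 2.6 gives $\kappa\le\log(s+1)$. As a partial infimum of a Borel function, $\kappa$ is universally measurable [1].

**Condition 3.** There are constants $D$ and $M$ such that, almost surely, $\mathbb E_t|g_{t+1}|\le M$ and all feasible decisions satisfy $|y_t-y_t^*|\le D$.

**Condition 4.** (i) There is $\sigma>0$ such that, almost surely, $\mathbb E_t|\langle u,g_{t+1}\rangle|\ge\sigma$ for all $t$ and all unit vectors $u$.

(ii) There are $\eta_0>0$ and a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, having the following property. For each $\eta\in(0,\eta_0]$ there is a Borel function $\Theta_\eta\ge0$ with $\mathbb E\Theta_\eta(\boldsymbol\xi)\le T\eta\,\omega(\eta)$ such that, for almost every $\xi$,
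$$q(y^*+\delta;\xi)\ge q(y^*;\xi)+\sum_{t=0}^{T-1}\langle g_{t+1},\delta_t\rangle-\Theta_\eta(\xi)\tag{13}$$
whenever $\delta_T=0$ and all $|\delta_t|\le\eta$.

Part (ii) says that the optimal policy is interior and that the revenue is differentiable there on average. Piecewise linear revenues are allowed. Condition 4 is needed only for the lower bound.

The main step is to show that a nearly balanced rule cannot have much less entropy than a balanced one. Define
$$\varphi(u)=(1+u)\log(1+u)-u\log u+u\log\big(s(s+1)\big).$$
This function is continuous, increasing and concave on $[0,\infty)$, and $\varphi(0)=0$.

**Lemma 4.2.** *(a) The infimum defining $\kappa(\pi)$ can be restricted to rules with at most $s+1$ points.*

*(b) Suppose that $\int|\langle u,z\rangle|\,d\pi(z)\ge\sigma>0$ for all unit vectors $u$. Every unbiased rule $R$ for $\pi$, with mean vector $e=\sum_iw_iz_i$, satisfies*
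$$\kappa(\pi)\le\mathbb EH(R)+\varphi\big(2\sqrt s\,\mathbb E|e|/\sigma\big).$$

*Proof.* (a) For fixed points, the balanced weight vectors form a polytope whose vertices have at most $s+1$ nonzero entries. Replace the weight vector by a random vertex whose mean is that vector. This preserves unbiasedness. By concavity of $H$, it does not increase the expected entropy.

(b) The compact convex set $\{\int z\psi\,d\pi:|\psi|\le1\}$ has support function $\int|\langle u,z\rangle|\,d\pi$, so it contains the ball of radius $\sigma$. By centering and halving, we find functions $\psi_j$ with $|\psi_j|\le1$ and $\int\psi_j\,d\pi=0$, such that $\int z\psi_j\,d\pi$ is $\sigma/2$ times the $j$-th basis vector.

By Lemma 2.6, choose unbiased rules $R_j^\pm$ for the laws $(1\pm\psi_j)\pi$, independent of $R$. Each has at most $s+1$ points and almost surely has the same mean as its law. Let $e_j^\pm$ be the positive and negative parts of the coordinates of $e$, and define
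$$R'=R+\frac2\sigma\sum_{j=1}^s\big(e_j^+R_j^-+e_j^-R_j^+\big).$$
This measure has first moment zero and mass $1+u$, where $u=\frac2\sigma\sum_j|e_j|$. Since $\mathbb Ee=0$, we have $\mathbb Ee_j^+=\mathbb Ee_j^-$, and hence $\mathbb ER'=(1+\mathbb Eu)\pi$.

The added part has at most $s(s+1)$ points. The grouping formula for entropy therefore gives
$$(1+u)\,H\Big(\frac{R'}{1+u}\Big)\le H(R)+\varphi(u).$$
Change the underlying probability by the density $(1+u)/(1+\mathbb Eu)$. Under the new probability, $R'/(1+u)$ is balanced and unbiased for $\pi$. By Jensen's inequality, its expected entropy is at most $\mathbb EH(R)+\varphi(\mathbb Eu)$. Finally, $u\le2\sqrt s\,|e|/\sigma$. □

**Theorem 4.3.** *Consider a sequence of problems satisfying Condition 1, with $s$ fixed. The constants and the function $\omega$ in Conditions 3 and 4 are taken independent of $T$.*

*(a) Assume Condition 3, and suppose that $\mathbb P(S_T>(h+\varepsilon)T)\to0$ for every $\varepsilon>0$. Then there are unbiased trees with bias $o(T)$ and size at most $\exp(hT+o(T))$.*

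*(b) Assume Condition 4. Every unbiased tree with size at most $N$ and bias at most $\varepsilon T$ satisfies, for all $\eta\in(0,\eta_0]$,*
$$\log N\ge\mathbb ES_T-T\,\varphi\Big(\frac{2\sqrt s}\sigma\Big(\frac\varepsilon\eta+\omega(\eta)\Big)\Big).\tag{14}$$

*(c) If Conditions 3 and 4 hold and $S_T/T\to h$ in probability, then the growth rate equals $h$.*

When $(\pi_t)$ is stationary and ergodic, (c) applies with $h=\mathbb E\kappa(\pi_t)$.

*Proof.* (a) For each history, choose a balanced unbiased rule for $\pi_t$ with at most $s+1$ points and expected entropy at most $\kappa(\pi_t)+1/T$. Lift it to the parameter space as in Lemma 2.6.

First use these rules at all nodes, and follow the random path of Lemma 2.5. Given the rules and nodes leading to $n_t$, the variable $-\log w^{n_{t+1}}$ has mean at most $\kappa(\pi_t)+1/T$. Its second moment is at most $s+1$, because $w\log^2w\le1$ on $(0,1]$. Chebyshev's inequality for the sum of the resulting martingale differences gives
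$$\mathbb P\big(-\log W^{n_T}>S_T+1+T^{2/3}\big)\le(s+1)T^{-1/3}.$$
Hence there are numbers $\ell_T=hT+o(T)$ such that $p_T:=\mathbb P(W^{n_T}<e^{-\ell_T})\to0$.

Call a node *light* if $W^n<e^{-\ell_T}$. Modify the construction by giving every light node a single child, drawn from the true conditional law. The tree remains unbiased. Each stage has at most $e^{\ell_T}$ nodes that are not light, and each of them adds at most $s$ scenarios. The size is thus at most $1+sTe^{\ell_T}$.

The two constructions agree along the random path until it first meets a light node. Hence $n_t$ is light with probability at most $p_T$. The gradient error vanishes at the other nodes, and its conditional expected norm at a light node is at most $M$. Lemma 2.4(c) gives $\beta\le DMTp_T=o(T)$.

(b) Perturb $y^*$ at each non-leaf node by $\delta^n=\eta e^n/|e^n|$, with $\delta^n=0$ if $e^n=0$. Average (13) over the leaves and take expectations. Unbiasedness gives
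$$\beta\ge\eta\,\mathbb E\sum_nW^n|e^n|-T\eta\,\omega(\eta).$$
Along the random path, this reads
$$\frac1T\sum_{t=0}^{T-1}\mathbb E|e^{n_t}|\le\frac\varepsilon\eta+\omega(\eta).\tag{15}$$

By Lemma 2.5, given $\boldsymbol\xi_{..t}$, the image of $R_t$ under $g_{t+1}$ is unbiased for $\pi_t$. Its mean vector is $e^{n_t}$. Apply Lemma 4.2(b) conditionally on $\boldsymbol\xi_{..t}$, take expectations and sum over $t$. Jensen's inequality, (4) and (15) then give (14).

(c) Since $S_T/T$ is bounded, $\mathbb ES_T/T\to h$. In (14), let $T\to\infty$ with $\varepsilon\to0$, and then let $\eta\to0$. The growth rate is therefore at least $h$. Part (a) gives the reverse inequality. □

### The optimal rate for the Gaussian class

Let $H_*(c)$ be the least entropy of a probability vector whose entries are at most $c$. By majorization, it is attained by $\lfloor1/c\rfloor$ entries equal to $c$ and one remainder. Thus $H_*$ is continuous and nonincreasing. Moreover $H_*(c)\ge\log(1/c)$, with equality when $1/c$ is an integer.

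**Corollary 4.4.** *Consider all dimensions $s$ and all sequences of problems in $\mathcal C(\mu,L)$ whose sets $Y_t$ have uniformly bounded diameters. The supremum of their growth rates is $H_*(1/(K+1))$. For integer $K$ it equals $\log(K+1)$, so no tree structure improves the base $K+1$ of Theorem 3.4(b) over the class.*

*Proof.* Put $c=1/(K+1)$. Proposition 3.3, with the weights attaining $H_*(c)$, gives $\kappa(\pi_t)\le H_*(c)$. Condition 3 holds with $M=L\sqrt s$, by the Gaussian Poincaré inequality. The upper bound follows from Theorem 4.3(a).

For the lower bound, let $\psi(x)=Lx^+-\mu x^-$ on $\mathbb R$, and let $\bar\psi\ge0$ be its standard Gaussian mean. In (2), take $r_0=0$, let $Y_t$ be the unit ball, and put
$$r_t(x,y)=-\sum_{j=1}^s\int_0^{x_j}\big(\psi(z)-\bar\psi\big)\,dz.$$
Then $y^*=0$, and $g_{t+1}$ has coordinates $\bar\psi-\psi(\xi_{t+1,j})$. Its law $\pi$ has a density and does not depend on the history. Condition 4 holds with $\Theta_\eta=TL\eta^2/2$. The growth rate is therefore $\kappa(\pi)$.

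Since $\psi$ is a bijection, a balanced unbiased rule for $\pi$ is an unbiased Gaussian rule $(w_i,x_i)$ with $\sum_iw_i\psi(x_{i,j})=\bar\psi$ for every $j$. Put
$$a_s=\sqrt{2\log s},\qquad u(x)=\max_jx_j^+/a_s,\qquad v(x)=\max_jx_j^-/a_s.$$
Under the standard Gaussian law, $u$ and $v$ tend to $1$ in $L^1$ as $s\to\infty$. The balance equation for the largest coordinate of $x_i$ gives
$$Lw_iu(x_i)\le\bar\psi/a_s+\mu\sum_{k\ne i}w_kv(x_k).$$
It follows that $Lw_i\le\mu(1-w_i)+\Delta$ for every $i$, where
$$\Delta=\bar\psi/a_s+L\sum_kw_k\big(|u(x_k)-1|+|v(x_k)-1|\big).$$
Thus $\max_iw_i\le c+\Delta/(L+\mu)$. By unbiasedness, $\mathbb E\Delta$ does not depend on the rule, and it tends to zero as $s\to\infty$. Markov's inequality and the continuity of $H_*$ give $\liminf_{s\to\infty}\kappa(\pi)\ge H_*(c)$. □

### The gain from irregular structures

**Example 4.5** (Inventory). Let the demands $\boldsymbol\xi_t$ be independent, identically distributed, integrable, atomless and bounded below by $a>0$. The order-up-to levels satisfy $0\le y_t\le\bar y$ and $y_t\ge y_{t-1}-\xi_t$. For a service level $p\in(0,1)$, the revenue of stage $t\ge1$ is
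$$-(1-p)(y_{t-1}-\xi_t)^+-p(\xi_t-y_{t-1})^+.$$
Suppose that a $p$-quantile $y^*$ of the demand lies in $(0,\bar y)$. The constant policy $y^*$ is optimal, and Conditions 1 and 3 hold with $g_{t+1}=p-\mathbf 1\{\xi_{t+1}\le y^*\}$. Condition 4 holds for small $\eta_0\le a/2$, with
$$\sigma=2p(1-p),\qquad\Theta_\eta=\eta\sum_t\mathbf 1\{|\xi_t-y^*|\le\eta\}.$$

The gradient takes two values, and every balanced rule gives them total weights $p$ and $1-p$. The growth rate is therefore
$$h=-p\log p-(1-p)\log(1-p),$$
whatever the demand distribution. For $p=0.95$, we have $e^h\approx1.22$.

Now suppose that the number of children is a prescribed function of the stage. A stage with one child has $\mathbb E|e^{n_t}|=\sigma$. By (15), a bias $o(T)$ allows only $o(T)$ such stages. Every such unbiased tree thus needs at least $2^{T-o(T)}$ scenarios.

### The gain from tailoring

**Theorem 4.6.** *Consider any unbiased tree of size at most $N$ for independent standard Gaussian noise in $\mathbb R^s$, where $s\ge200N^{1/T}$. There is a problem in $\mathcal C(1,2)$ for which*
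$$\beta\ge\frac{sT}{700\,N^{1/T}}.$$

*Proof.* Choose a uniformly random orthonormal basis $u_1,\dots,u_s$ and independent uniform phases $\theta_j$, all independent of the tree. In (2), take $r_0=0$ and $r_t(x,y)=-f(x)$, where
$$f(x)=\frac34|x|^2+\frac12\sum_j\Big(\cos(\langle u_j,x\rangle+\theta_j)+e^{-1/2}\langle u_j,x\rangle\sin\theta_j\Big).$$
Let $Y_t$ be the ball of radius $\sqrt s$. We have $I\preceq\nabla^2f\preceq2I$ and $\mathbb E\nabla f(\boldsymbol\xi_t)=0$. The problem is therefore in $\mathcal C(1,2)$, with $y^*=0$ and $g_{t+1}=-\nabla f(\xi_{t+1})$.

At a node $n$ whose children form the rule $R=(w_k,x_k)$, define
$$\chi(u)=\sum_kw_ke^{\mathrm i\langle u,x_k\rangle}-e^{-1/2},\qquad m(R)^2=\int|\chi(u)|^2\,du,$$
where $du$ is the uniform probability on the unit sphere. The gradient error is
$$e^n=-\frac32\sum_kw_kx_k+z,\qquad z=\frac12\sum_j\operatorname{Im}\big(e^{\mathrm i\theta_j}\chi(u_j)\big)u_j.$$
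Since $|z|\le\sqrt s$, the decision $z/2$ is feasible. It gains at least $W^n(\langle e^n,z\rangle/2-|z|^2/4)$ over $y^*$. Over the phases and the basis, $z$ has mean zero and second moment $s\,m(R)^2/8$. The average bias of our random problem is thus at least
$$\frac s{32}\sum_{t=0}^{T-1}\mathbb E\,m(R_t)^2.\tag{16}$$

We now bound $m(R)$ from below. Write $u=G/|G|$ with $G$ standard Gaussian, and put $\rho_k=|x_k|^2/s$. The variables $u$ and $|G|$ are independent, and $\mathbb E(1-|G|/\sqrt s)^2\le2/s$. Replacing $u$ by $G/\sqrt s$ therefore changes $\chi$ by at most $\sqrt{2/s}\sum_kw_k\sqrt{\rho_k}$ in $L^2$.

The component of $\chi(G/\sqrt s)$ in the Hermite polynomials of degree two has squared norm
$$\frac12\sum_{k,l}w_kw_le^{-(\rho_k+\rho_l)/2}\frac{\langle x_k,x_l\rangle^2}{s^2}\ \ge\ \frac12\sum_kw_k^2\rho_k^2e^{-\rho_k}.$$
The function $\rho e^{-\rho/2}$ is $1$-Lipschitz on $[0,\infty)$, and $\sum_kw_k^2\ge e^{-H(R)}$. Hence
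$$m(R)\ge\frac{e^{-H(R)/2}}{\sqrt{2e}}-\sum_kw_k\Big(\frac{|\rho_k-1|}{\sqrt2}+\sqrt{\frac{2\rho_k}s}\Big).$$

For $R=R_t$, unbiasedness bounds the expectation of the last sum by $(1+\sqrt2)/\sqrt s\le3/\sqrt s$. By Jensen's inequality and (4),
$$\frac1T\sum_t\mathbb E\,m(R_t)\ge\frac{N^{-1/(2T)}}{\sqrt{2e}}-\frac3{\sqrt s}\ge0.216\,N^{-1/(2T)}.$$
By Jensen's inequality again, (16) is at least $0.216^2\,sTN^{-1/T}/32>sTN^{-1/T}/700$. Some choice of basis and phases therefore has the claimed bias. □

In particular, let $s\ge1/\varepsilon$. A single unbiased tree with bias at most $\varepsilon sT$ throughout $\mathcal C(1,2)$ needs at least $(700\varepsilon)^{-T}$ scenarios. Independent sampling achieves this bias with $\lceil2/\varepsilon\rceil^T$ scenarios, by Lemma 2.4(b) and the Poincaré inequality. A tailored tree achieves zero bias with $3^T$.

## 5 Conclusion

The results measure, for unbiased trees, what can be gained from the two remedies proposed in [9].

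Tailoring can remove the dependence on both tolerance and dimension. On the class $\mathcal C(\mu,L)$, the condition number alone bounds the branching needed for exactness, and for integer $K$ the resulting size $(K+1)^T$ has the optimal base. Theorem 4.6 shows that problem-independent trees cannot achieve this, even for $K=2$.

Irregular branching can lower the base further. Under the conditions of Theorem 4.3, the optimal base is the exponential of the average balancing entropy of the recourse gradients. It is attained by branching only at nodes of large absolute weight. Whenever that entropy is positive, exponential growth in the horizon remains, for every choice of points, weights and structure.

These are results on the size of trees, and not on the cost of finding them. The exact constructions use derivatives of the recourse functions. The same information could instead be placed in the objective as a penalty, as in Brown and Smith [2], whereas our trees leave the problem unchanged. When only a surrogate is available, the statistical bound stays valid and Theorem 3.4(c) controls its bias. The lower bounds concern unbiased trees, and the formula for an individual problem requires an interior optimal policy. With binding constraints, Theorem 4.3(a) still gives an upper bound, but we do not determine the exact rate.
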